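# A Square-Root Law for Bayesian Causal Inference in Sparse Discrete Networks with Hidden Variables and Noisy Markers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how probable a causal conclusion becomes when the posterior takes hidden variables fully into account. We consider discrete networks with any number of hidden variables and with probability tables of bounded size. Table rows are drawn independently from densities that are bounded above and below, as in the K2 prior. An observed variable may also be a noisy marker of a hidden one, with a single unknown error rate. For every prior with full support on these structures, each causal relation that is identifiable from independencies has posterior error $N^{-1/2+o(1)}$ after $N$ records, in probability. The exponent does not depend on the graph or on how many independencies support the relation. If markers are excluded, the error for binary data lies between the orders $N^{-1}$ and $N^{-1/2+o(1)}$, and both ends are attained. The absence of a causal relation can be learned arbitrarily slowly. It follows that Bayesian averages over DAGs or ancestral graphs on the observed variables can understate the error by an arbitrarily large power of $N$.

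## 1 Introduction: Reliable Causal Conclusions

Suppose that a system is described by a causal DAG, of which we observe a set of variables $\mathbf V$. We write $Z\Rightarrow Y$ if there is a directed path from $Z$ to $Y$, and $Z\Rightarrow\mathbf Y$ if this holds for at least one $Y\in\mathbf Y$. Constraint-based algorithms such as FCI (Spirtes et al., 2000; Zhang, 2008) infer such relations from independencies, even when other variables are hidden.

Claassen and Heskes (2011) base this inference on two rules, together with transitivity and irreflexivity:

1. If $\mathbf S$ is a minimal set that separates $X$ and $Y$, then $Z\Rightarrow\{X,Y\}$ for each $Z\in\mathbf S$.
2. If $\mathbf W$ separates $X$ and $Y$ but $\mathbf W\cup\{Z\}$ does not, then $Z$ causes no member of $\{X,Y\}\cup\mathbf W$.

Their BCCD algorithm (Claassen and Heskes, 2012) attaches a probability to these statements by scoring DAGs over small sets of variables. They leave two goals open. The first is to score maximal ancestral graphs (MAGs) directly. The second is to obtain a principled probability for every inferred causal relation, including those derived from other statements.

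There is a natural candidate for that probability: the posterior under a prior over causal DAGs *with* their hidden variables (Heckerman et al., 1999). We call it the **ideal posterior**. It is a sum over infinitely many models, typically singular and without a closed-form score. In this article we determine how fast it converges.

**Earlier work on reliability**

Asymptotic **marginal likelihoods** with hidden variables are governed by the singularities of the model (Watanabe, 2009). They have been worked out for special families, such as naive Bayes models (Rusakov and Geiger, 2005) and trees (Zwiernik, 2011). A causal statement requires control of all structures that violate it at once.

**Posterior rates** are known without hidden variables. For linear Gaussian models, Lungu et al. (2025) show that the posterior of a non-maximal true DAG converges no faster than $N^{-1/2}$. Ghosh et al. (2026) study how DAG posteriors fail under confounding. Other measures of reliability include the confidence scores of Magliacane et al. (2016) and the false discovery rates of Jahn et al. (2026), the latter under causal sufficiency.

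**Unfaithful parameters** have measure zero (Meek, 1995; see also Boeken et al., 2024). Nearly unfaithful ones rule out uniformly consistent inference (Robins et al., 2003). Their volume can be large in big Gaussian networks (Uhler et al., 2013), and Lin et al. (2014) relate it to singularities. Robins and Wasserman (1999) observed that Bayesian causal conclusions depend on how the prior treats large numbers of potential confounders. Our lower bounds use their idea of alternatives at distance $N^{-1/2}$. They also use the familiar fact that an accurate proxy can pass for a cause (see, e.g., Blom et al., 2018).

We know of no earlier matching bounds on the posterior error of causal relations over general hidden structures.

## 2 The Ideal Posterior

Fix $n$ observed variables $\mathbf V$. Each variable $v$ has states $0,\dots,r_v-1$, with $r_v\ge2$. Fix a bound $B\ge 8$ with $B\ge r_v^2$ for all $v\in\mathbf V$.

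**Definition 1 (Structure).** A *structure* $\mathcal G$ is a finite DAG over $\mathbf V$ and any number of discrete hidden variables, in which each conditional probability table has at most $B$ entries. Tables are drawn independently, and each node is of one of two kinds.

- A **free** node $v$ has independent rows. Their density on the simplex depends only on $r_v$ and lies between two positive constants. Uniform densities give the K2 prior (Cooper and Herskovits, 1992).
- A **marker** is a childless observed node whose only parent is a hidden variable with the same $r$ states. Its table is $\theta(z|h)=(1-\eta)1\{z=h\}+\eta/r$, with $\eta$ uniform on $[0,1]$. Different markers have different parents.

A barometer is a marker in this sense: it tracks a cause, and causes nothing itself.

A prior $\pi$ over structures is **full** if it gives positive weight to every structure. It is **marker-free** if its support consists of exactly the structures without markers. Neither notion restricts the tail of the number of hidden variables.

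The true structure $\mathcal G^*$ is any structure with $\pi(\mathcal G^*)>0$. Its tables are drawn as above, and then a data set $\mathbf D$ of $N$ independent records over $\mathbf V$ is generated. A statement $L$ is **identifiable** if it holds in every DAG that has the same *d*-separations over $\mathbf V$ as $\mathcal G^*$. Its **posterior error** is
$$e_N(L)=p(L\text{ is false}\mid\mathbf D).$$

All limits are in probability over the tables and the data. We write $a_N\lesssim b_N$ if $a_N/b_N$ is bounded in probability, and $\asymp$ if this holds both ways. We write $e_N=N^{-\kappa+o(1)}$ if $\log e_N/\log N\to-\kappa$.

**Theorem 1 (Square-root law).** Let $\pi$ be full, and let $Z\Rightarrow\mathbf Y$ be identifiable. Then
$$e_N(Z\Rightarrow\mathbf Y)=N^{-1/2+o(1)}.$$
The same holds for the posterior given only the data on a subset of $\mathbf V$, provided that the subset contains $Z$ and $\mathbf Y$ and that its *d*-separations identify the statement.

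This covers every causal relation whose presence can be soundly derived from independencies, however long the derivation. Excluding markers can change the exponent, but it remains bounded.

**Theorem 2 (No markers).** Let $\pi$ be marker-free, let $L=(Z\Rightarrow\mathbf Y)$ be identifiable, and put $r=r_Z$.

(a) For every $s<1$, we have $N^{-r(r-1)/2}\lesssim e_N(L)\lesssim N^{-s/2}$.

(b) Suppose that all observed variables are binary, and that $L$ follows from rule 1, transitivity and irreflexivity alone. Then $e_N(L)\asymp N^{-1}$.

(c) If $\mathcal G^*$ is the binary structure $X_1\to Z\leftarrow X_2$, $Z\to Y$, then $e_N(Z\Rightarrow Y)=N^{-1/2+o(1)}$.

Absent relations behave differently.

**Theorem 3 (Absence).** Let $\pi$ be full or marker-free. Let $X,Y$ be free observed nodes of $\mathcal G^*$, neither a cause of the other, and let the table of $Y$ have at most $B/2$ entries. Suppose that $L=(X\not\Rightarrow Y)$ is identifiable.

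(a) If the number of hidden variables has all exponential moments under $\pi$, then $e_N(L)=N^{-1/2+o(1)}$.

(b) For every sequence $b_N\to0$, there are priors of both kinds with $e_N(L)\gtrsim b_N$.

**Example 1.** Take the binary structure $X_1\leftarrow U_1\to Z\leftarrow U_2\to X_2$, $Z\to Y$, with $U_1,U_2$ hidden. The usual derivation of $Z\Rightarrow Y$ passes through $Z\not\Rightarrow X_1$. The posterior error of this premise can vanish arbitrarily slowly, while that of the conclusion is at most $N^{-1/2+o(1)}$. A derived statement can therefore be far more reliable than its premise.

**Example 2.** In the binary diamond $Z\to X_1\to Y\leftarrow X_2\leftarrow Z$, rule 1 gives $Z\Rightarrow X_i$ for some $i$, and $X_i\Rightarrow\{Z,Y\}$ for both. Hence $Z\Rightarrow Y$ follows, and Theorem 2(b) applies.

▶ The idea behind the upper bounds is to avoid computing any marginal likelihood. We bound the prior probability that a wrong structure *fakes* the observed independencies. To do so it must make a short connection very weak or a long connection strong, and both are unlikely.

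## 3 Faking an Independence Pattern

For distinct nodes $X,Y$ and a set $\mathbf W\subseteq\mathbf V\setminus\{X,Y\}$, put
$$\operatorname{dep}(X,Y|\mathbf W)=\max_{x,y,w}\big|p(x,y,w)p(w)-p(x,w)p(y,w)\big|.$$
If every event probability changes by at most $t$, then dep changes by at most $4t$.

In this section all probabilities refer to the random tables. Constants $C$ may depend on $\mathbf V$, $B$, the row densities and the parameters $s,\delta,a$. They never depend on the structure.

### 3.1 Short connections are rarely weak

Dependence is quadratic in each table. A quadratic can be a square, and then it falls below $\varepsilon$ with probability of order $\sqrt\varepsilon$. To get the sharp exponent we use only quadratics that have a known simple zero.

**Lemma 1.** Let $0<s<1$, let $\theta$ be uniform on a convex body of dimension $d$, and let $\theta^0,\theta^1$ be points of that body. With a constant that depends only on $s$ and $d$:

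(a) If $F$ is affine, then $\mathbb E|F(\theta)|^{-s}\le C|F(\theta^0)|^{-s}$. Hence also $\mathbb E|F(\theta)|^{-s}\le C|F(\theta^1)-F(\theta^0)|^{-s}$.

(b) If $F$ has degree at most two, $F(\theta^0)=0$, and $\ell$ is its derivative at $\theta^0$, then $\mathbb E|F(\theta)|^{-s}\le C|\ell(\theta^1-\theta^0)|^{-s}$.

*Proof.* The integral $\int_0^1\lambda^{-s}|1-c\lambda|^{-s}d\lambda$ is bounded uniformly in $c\in\mathbb R$. This is clear for $c\le1/2$. For $c>1/2$ it equals $c^{s-1}\int_0^c t^{-s}|1-t|^{-s}dt\le Cc^{s-1}(1+c^{1-s})$.

Use polar coordinates $\theta=\theta^0+\lambda\omega$, where $\theta^0+\omega$ is the far end of the ray through $\theta$. Given $\omega$, the variable $\lambda\in[0,1]$ has density $d\lambda^{d-1}\le d$. In (a) we have $F=F(\theta^0)(1-c\lambda)$ along each ray, which gives the bound. In (b) we have $F=\lambda\ell(\omega)(1-c\lambda)$, so
$$\mathbb E|F|^{-s}\le C\,\mathbb E|\ell(\omega)|^{-s}\le C\,\mathbb E|\ell(\theta-\theta^0)|^{-s}.$$
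Now apply (a) at $\theta^1$. □

Table sizes and densities are bounded, so the lemma applies to any set of rows of a free table.

**Lemma 2.** Let $0<s<1$. If observed nodes $X,Y$ are *d*-connected given $\mathbf W$ in a subgraph of $\mathcal G$ with at most $k$ edges, then
$$\mathbb E\operatorname{dep}(X,Y|\mathbf W)^{-s}\le C^k .$$

*Proof.* **Step 1: a connection without overlaps.** This step is standard (cf. Geiger and Pearl, 1990). In the subgraph, choose a connecting path together with a directed *branch* from each collider to $\mathbf W$. A branch meets $\mathbf W$ only in its last node, and may have length zero. Make the total length minimal.

Suppose that a branch meets the path again, for the first time at $u$. Reroute the path along the branch to $u$. If $u$ is then a collider, give it the rest of the branch. This shortens the total, which is impossible. Suppose next that two branches meet, and let $u$ be the first node of one that lies on the other. Rerouting the path down one branch to $u$ and up the other again shortens the total. So the branches are disjoint, and meet the path only in their own colliders.

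**Step 2: two sums.** If $X$ is a marker with parent $H$, then $\operatorname{dep}(X,Y|\mathbf W)=(1-\eta)\operatorname{dep}(H,Y|\mathbf W)$. The two factors are independent and $\mathbb E(1-\eta)^{-s}<\infty$, so we may replace $X$ by $H$. We do the same for $Y$.

Call the last node of a branch its *tip*. If that node is a marker, it cannot be the collider itself, and we call its parent the tip instead. Define:

- $\mathbf R$, the nodes of the path that have no incoming path edge;
- $\mathbf S$, the other nodes of the path and of the branches down to the tips;
- $\mathbf W_0$, the members of $\mathbf W$ that lie on no branch.

All nodes in $\mathbf R\cup\mathbf S$ are free. Let $w$ assign 1 to the last node of every branch, and a value $w_0$ to $\mathbf W_0$. Put $\mu(x)=p(X{=}x,Y{=}1,w)$ and $\nu(x)=p(X{=}x,w)$, and
$$F=\mu(1)\nu(0)-\mu(0)\nu(1).$$
With $d_x=\mu(x)p(w)-\nu(x)p(Y{=}1,w)$ we have $F=(\nu(0)d_1-\nu(1)d_0)/p(w)$. Hence $|F|\le\operatorname{dep}(X,Y|\mathbf W)$.

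Both $\mu$ and $\nu$ are sums, over joint states, of products of table entries and indicators. Say that $\mu$ has *own value* 1 and $\nu$ has own value 0. A sum is *pinned* at $v$ if its product contains the indicator that $v$ takes the own value of that sum. Initially $\mu$ is pinned at $Y$.

**Step 3: eliminating the tables of $\mathbf S$.** We move along the path from $Y$ to $X$. Each operation below replaces $F$ by an expression of the same form in fewer parameters. By Lemma 1, applied with all other parameters fixed, it costs a factor $C$ in the negative moment. Let $\rho$ denote the sum that is currently pinned, with own value $i$. Let $\rho'$ be the other sum, with own value $i'$.

*Moving against an edge $v\leftarrow u$, with $\rho$ pinned at $v$.* The expression $F$ has degree at most two in the table of $v$. It vanishes at the table $\theta^0$ that always sets $v=i'$. Let $\theta^1$ set $v=i$ if $u=i$, and $v=i'$ otherwise. Apply Lemma 1(b). In the derivative, the table of $v$ is replaced by $1\{v=i\}1\{u=i\}$ in $\rho$, and by $1\{v=i'\}$ in $\rho'$. Now $\rho$ is pinned at $u$.

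*Moving along an edge $u\to v$, with $\rho$ pinned at $u$.* Put $j=j'=1$ if $v$ is a tip, and $(j,j')=(i,i')$ otherwise. If $v$ is a collider whose next path node is $u^+$, put $g=1\{u^+=i'\}$. Otherwise put $g=1$.

The rows of $v$ with $u=i'$ occur only in $\rho'$, so $F$ is affine in them. Compare two settings of these rows. The first gives $v=j'$ if $g=1$ and $v=1-j'$ otherwise. The second always gives $v=1-j'$. Taking the difference replaces the table in $\rho'$ by
$$1\{u=i'\}\;g\;\big(1\{v=j'\}-1\{v=1-j'\}\big).\tag{1}$$
The table now occurs only in $\rho$, so the new $F$ is affine in it. Evaluate it at the table that always sets $v=j$. Unless $v$ is a tip, $\rho$ is now pinned at $v$.

At a collider we first continue down its branch to the tip. We then resume at $u^+$, where $\rho'$ is pinned by the factor $g$, so the two sums exchange roles. Tables in $\mathbf R$ are left alone.

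If a tip $v$ has a marker below it on its branch, both sums contain the factor $\psi(v)=(1-\eta)1\{v=1\}+\eta/r_v$. After the step at $v$, this is the number $\psi(1)\ge1/r_v$ in $\rho$. So $F/\psi(1)$ is affine in $\eta$, and we evaluate it at $\eta=0$. Thus at every tip both sums contain $1\{v=1\}$.

**Step 4: what remains.** When we reach $X$, one sum is pinned there, so $\mu(0)\nu(1)=0$. Each negative term in (1) is removed by the indicator from the next step, by the indicator at a tip, or by the value of $X$ in $\mu(1)\nu(0)$. We are left with
$$p\big(\mathbf R{=}1,w_0\mid do(\mathbf S{=}1)\big)\;p\big(\mathbf R{=}0,w_0\mid do(\mathbf S{=}\sigma)\big),\tag{2}$$
where $\sigma$ is 1 at the tips and 0 elsewhere. This does not involve any eliminated parameter, so we may choose $w_0$ in advance to maximize it.

Run the two intervened networks independently, in topological order. The sum of (2) over $w_0$ is the probability that each node of $\mathbf R$ takes the values $(1,0)$ and that the runs agree on $\mathbf W_0$. This is at least $\prod_{v\in\mathbf R\cup\mathbf W_0}m_v$. Here $m_v=\min_u\theta_v(1|u)\cdot\min_u\theta_v(0|u)$ for $v\in\mathbf R$, and $m_v$ is the smallest table entry for $v\in\mathbf W_0$.

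The $m_v$ are independent. They satisfy $\mathbb E m_v^{-s}\le C$, because a table entry, or a product of two distinct entries of a free table, has a finite negative moment of order $s<1$. There are at most $B^n$ values of $w_0$, and we have performed $O(k)$ operations. □

### 3.2 Long connections are very rarely strong

To offset the factor $C^k$ in Lemma 2, we need a probability that decays faster than *every* exponential in the length of a connection.

Take finitely many independent free rows $\theta=(\theta_i)$. Given $\theta$, draw a state $y_i$ from each row, independently. For a function $g(y)$ put $Tg(\theta)=\mathbb E[g(y)\mid\theta]$. This is the unique extension of $g$ that is affine in each row.

**Lemma 3.** There are numbers $\kappa_m\to0$, not depending on the number of rows, such that for $m\ge2$
$$\mathbb Eg=0\quad\Longrightarrow\quad\mathbb E|Tg|^m\le\kappa_m\,\mathbb E|g|^m .$$

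*Proof.* We first show that there are $q>2$ and $\alpha>0$ such that, for all $f\ge0$,
$$\|Tf\|_q\le\|f\|_2,\qquad \mathbb E\log Tf\ge\alpha^{-1}\log\mathbb Ef^\alpha.\tag{3}$$
These are forms of hypercontractivity and reverse hypercontractivity (cf. Ahlswede and Gács, 1976; Mossel et al., 2013). Both pass from single rows to products by induction. The first uses Minkowski's inequality, and the second uses superadditivity of the geometric mean. There are finitely many row laws, so it suffices to treat one row.

Write $f=c+h$ with $\mathbb Eh=0$. Strict convexity and finite dimension give $\|Th\|_2\le\beta\|h\|_2$ with $\beta<1$. For $q\ge2$, any centred variable $U$ satisfies $\|c+U\|_q^2\le c^2+(q-1)\|U\|_q^2$ (Rio, 2009). For $q$ close to 2 we have $(q-1)\|Th\|_q^2\le\|h\|_2^2$ for all centred $h$. This gives the first inequality.

For the second, by scaling and a limit we may assume $\max f=1$ and $\min f=e^{-\Lambda}$. Let $b$ be the smallest probability of a state of $y$. Put $C_0=\mathbb E\log(1/\theta_{\min})<\infty$ and $\Lambda_0=2C_0/b$. If $\Lambda\ge\Lambda_0$ and $\alpha\le1/\Lambda_0$, then
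$$\alpha^{-1}\log\mathbb Ef^\alpha\le-b(1-e^{-\alpha\Lambda_0})/\alpha\le-C_0\le\mathbb E\log Tf.$$
If $\Lambda\le\Lambda_0$, Taylor's formula gives $\log Tf-T\log f\ge\frac12e^{-\Lambda_0}\theta_{\min}^2\Lambda^2$. Hoeffding's lemma gives $\alpha^{-1}\log\mathbb Ef^\alpha\le\mathbb E\log f+\alpha\Lambda^2/8$. A small enough $\alpha$ therefore proves (3).

Now let $\mathbb Eg=0$ and $\mathbb E|g|^m=1$, with $m$ large. Put $f=1\{g\le1/2\}$ and $\tau=m^{-1/2}$. Cantelli's inequality gives $\mathbb Ef\ge1/5$. Moreover,
$$g\le1-f/2+(g-1)_+,\qquad\mathbb E(g-1)_+\le1/m .$$
So $Tg>1-\tau$ requires $Tf<4\tau$ or $T(g-1)_+>\tau$. Apply (3) and Markov's inequality, and repeat the argument for $-g$. This yields
$$\Pr(|Tg|>1-\tau)\le p_m:=\frac{2\log5}{\alpha\log(1/4\tau)}+\frac2{m\tau}\longrightarrow0 .$$
Jensen's inequality and the first part of (3), applied to $|g|^{m/2}$, give $\mathbb E|Tg|^{mq/2}\le1$. By Hölder's inequality,
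$$\mathbb E|Tg|^m\le(1-\tau)^m+p_m^{1-2/q}\longrightarrow0 .$$
For small $m$ take $\kappa_m=1$. □

**Lemma 4.** Let $\delta,a>0$ and $k\ge1$. If no subgraph of $\mathcal G$ with at most $2nk$ edges *d*-connects the observed nodes $X,Y$ given $\mathbf W$, then
$$\Pr\big(\operatorname{dep}(X,Y|\mathbf W)\ge\delta\big)\le Ce^{-ak}.$$

*Proof.* Put $\mathbf T=\{X,Y\}\cup\mathbf W$. Let layer $j$ consist of the nodes whose shortest directed path to $\mathbf T$ has $j$ edges. Layers $j\ge1$ contain no markers. Let $p$ be the distribution of $\mathbf T$, and let $E_j$ denote averaging over the tables in layer $j$.

Since $p$ is affine in each row, $E_j$ replaces these rows by their means. Rows of one table have the same mean, so this cuts all edges into layer $j$. Every directed path from a higher layer to $\mathbf T$ uses such an edge. Hence $E_jp$ does not depend on tables in higher layers.

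It follows that $\Delta=p-E_kp$ satisfies $E_j\Delta=0$ for *each* $j=1,\dots,k$. Fix the tables outside these layers. Each cell of $\Delta$ is affine in each row and bounded by 1 in absolute value. Applying Lemma 3 to one layer at a time gives
$$\mathbb E|\Delta(t)|^m\le\kappa_m^k.\tag{4}$$

The distribution $E_kp$ obeys the *d*-separations of the graph $\mathcal G_k$ formed by the edges that point into layers $0,\dots,k-1$. We claim that $\mathbf W$ separates $X$ and $Y$ in $\mathcal G_k$.

Otherwise $\mathcal G_k$ has a walk from $X$ to $Y$ whose colliders are in $\mathbf W$ and whose other nodes are not. This is the walk form of *d*-connection (Shachter, 1998). For each node fix a shortest directed path to $\mathbf T$, and label each edge of the walk by the end of the path from its head.

Call a walk between nodes of $\mathbf T$ a *link* if it has at most $2k$ edges, no collider, no interior node in $\mathbf W$, and an arrowhead at each end that lies in $\mathbf W$. Two edges that meet at a collider have the same label. Suppose that two edges meet at a non-collider $v$. Both labels are then reached from $v$ by directed paths of at most $k$ edges that meet $\mathbf W$ at most in their last node. So these labels are joined by a link. Likewise $X$ is linked to the first label, and $Y$ to the last.

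A shortest chain of links from $X$ to $Y$ has distinct joints, so its interior joints lie in $\mathbf W$. It is therefore a connecting walk with at most $2nk$ edges, contrary to the hypothesis.

Thus dep vanishes for $E_kp$, and for $p$ it is at most $4\sum_t|\Delta(t)|$. Choose $m$ with $\kappa_m\le e^{-a}$, and apply Markov's inequality to (4). □

### 3.3 The cost of a false conclusion

Call an observed triple $(X,Y,\mathbf W)$ an *independence* if it is *d*-separated in $\mathcal G^*$, and a *dependence* otherwise. A distribution shows the **pattern** $\Pi(\varepsilon,\delta)$ if dep is at most $\varepsilon$ for all independencies and at least $\delta$ for all dependencies.

**Lemma 5.** Let $0<s<1$ and $\delta>0$. If $Z\Rightarrow\mathbf Y$ is identifiable and false in $\mathcal G$, then $\Pr_{\mathcal G}\big(\Pi(\varepsilon,\delta)\big)\le C\varepsilon^s$ for all $\varepsilon>0$.

*Proof.* Assume $\varepsilon<1$. Fix $s'\in(s,1)$, and let $C_1>1$ be the constant of Lemma 2 for $s'$. Put
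$$K=2n^32^n,\qquad b=\frac{s'-s}{K\log C_1},\qquad k=\lceil b\log(1/\varepsilon)\rceil .$$

Suppose that some dependence is not *d*-connected in any subgraph of $\mathcal G$ with at most $2nk$ edges. Then Lemma 4 with $a=1/b$ bounds the probability by $C\varepsilon$.

Otherwise choose one such subgraph for each dependence. Let $\mathcal H$ be their union, with all of $\mathbf V$ included as nodes. It has at most $Kk$ edges, and it *d*-connects every dependence. Since $\mathcal H\subseteq\mathcal G$, the statement $Z\Rightarrow\mathbf Y$ is false in $\mathcal H$. By identifiability, $\mathcal H$ must also *d*-connect some independence. Lemma 2 now bounds the probability by $\varepsilon^{s'}C_1^{Kk}\le C\varepsilon^s$. □

The argument works because deleting edges cannot create a causal relation. It has no counterpart for statements of absence.

### 3.4 Minimal independencies

Without markers, a violation of rule 1 takes two coincidences.

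**Lemma 6.** Let all observed variables be binary, and let $\delta>0$. Let $\mathbf S\ni Z$ be a minimal separating set for $X,Y$ in $\mathcal G^*$. If $\mathcal G$ has no markers and $Z\Rightarrow\{X,Y\}$ is false in $\mathcal G$, then $\Pr_{\mathcal G}\big(\Pi(\varepsilon,\delta)\big)\le C\varepsilon^2$.

*Proof.* Among the members of $\mathbf S$ that cause neither $X$ nor $Y$ in $\mathcal G$, let $U$ be the last in a topological order. Then $U$ causes no member of $\mathbf S\cup\{X,Y\}$. By minimality, $(X,Y,\mathbf S\setminus\{U\})$ is a dependence.

Fix all tables except that of $U$, which we write as a vector $\phi=\theta_U(1|\cdot)$. For a value $w$ of $\mathbf S\setminus\{U\}$, consider the $2\times2$ matrices $M=p(x,y,w)$ and $M(\phi)=p(x,y,w,U{=}1)$. The first does not depend on $\phi$. The second is linear in $\phi$, with $M(\mathbf 1)=M$. The pattern requires, for some $w$,
$$|\det M|\ge\delta,\qquad|\det M(\phi)|\le\varepsilon,\qquad|\det(M-M(\phi))|\le\varepsilon .$$
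For small $\varepsilon$, the matrix $A(\phi)=M^{-1}M(\phi)$ then satisfies
$$\operatorname{tr}A=1+O(\varepsilon),\qquad(\operatorname{tr}A)^2-4\det A=1+O(\varepsilon).$$

Write $\phi=c\mathbf 1+\psi$ with $\psi\perp\mathbf 1$, so that $A(\phi)=cI+A(\psi)$. The left side of the second condition is a quadratic form in $\psi$ alone. It excludes $\psi=0$, and on each ray it confines the bounded quantity $|\psi|$ to an interval of length $O(\varepsilon)$. Given $\psi$, the first condition confines $c$ to an interval of length $O(\varepsilon)$. Sum over $w$. □

## 4 From Prior to Posterior

Let $Q_{\mathcal G}$ be the marginal distribution of $\mathbf D$ under $\mathcal G$. Put $Q^*=Q_{\mathcal G^*}$ and $Q=\sum_{\mathcal G}\pi(\mathcal G)Q_{\mathcal G}$. Let $Q^-$ be the part of this sum from structures that violate $L$. Then $e_N(L)=Q^-(\mathbf D)/Q(\mathbf D)$.

### 4.1 Upper bounds

**Lemma 7.** Let $\gamma>0$. Suppose that for each $\delta>0$ there is a constant $C$ such that
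$$\sum_{\mathcal G\text{ violating }L}\pi(\mathcal G)\Pr\nolimits_{\mathcal G}\big(\Pi(\varepsilon,\delta)\big)\le C\varepsilon^\gamma\quad\text{for all }\varepsilon>0 .$$
Then $e_N(L)\lesssim N^{-\gamma/2}$.

*Proof.* Let $\xi/\sqrt N$ be the largest difference between an empirical and a true value of dep. Hoeffding's inequality gives $\Pr(\xi\ge j)\le Ce^{-j^2/8}$, for any fixed tables.

Let $E$ be the event that the empirical distribution shows $\Pi(K/\sqrt N,2\delta)$. By Lemma 2, all dependencies have positive dep almost surely under $\mathcal G^*$. So small $\delta$ and large $K$ make $\liminf_N Q^*(E)$ as close to 1 as we wish.

If $E$ holds, $\xi\le\delta\sqrt N$ and $j\le\xi<j+1$, then the true distribution shows $\Pi((K+j+1)/\sqrt N,\delta)$. Hence
$$Q^-(E)\le C\sum_{j\ge0}\Big(\frac{K+j+1}{\sqrt N}\Big)^{\gamma}e^{-j^2/8}+Ce^{-\delta^2N/8}=O(N^{-\gamma/2}).$$
Since $Q^*\le Q/\pi(\mathcal G^*)$, we have $\mathbb E_{Q^*}[e_N1_E]\le Q^-(E)/\pi(\mathcal G^*)$. Apply Markov's inequality. □

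*Proof of the upper bounds in Theorems 1–3.* Lemmas 5 and 7 give $e_N\lesssim N^{-s/2}$ for all $s<1$ in Theorems 1, 2(a) and 2(c). For data on a subset of $\mathbf V$, use only the triples within that subset.

In Theorem 2(b), a structure that violates $L$ must violate one of finitely many instances of rule 1. So Lemma 6 gives $\gamma=2$.

In Theorem 3(a), a structure that violates $L$ has different *d*-separations from $\mathcal G^*$. If it separates a dependence, it cannot show the pattern. Otherwise it connects an independence, and Lemma 2 gives the bound $\varepsilon^sC^k$, where $k$ is its number of edges. In-degrees are bounded, so the moment condition makes this summable over $\pi$. □

### 4.2 Lower bounds

Here it suffices to exhibit a cheap imitation of the truth.

**Lemma 8.** Suppose that for each $t>0$ there is a $c>0$ with the following property. For all large $N$ we have $Q^-\ge c\,a_N\tilde Q$, for some distribution $\tilde Q$ within total variation $t$ of $Q^*$. Then $e_N(L)\gtrsim a_N$.

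*Proof.* Under $Q^*$, the event $\tilde Q(\mathbf D)<Q^*(\mathbf D)/2$ has probability at most $2t$. The event $Q(\mathbf D)>Q^*(\mathbf D)/t$ has probability at most $t$. Outside both, $e_N\ge c\,a_Nt/2$. □

We always obtain $\tilde Q$ in the same way. Restrict the parameters of $\mathcal G^*$ to a compact interior set of probability at least $1-t/2$. Then perturb the observed distribution by $O(\tau/\sqrt N)$ in each cell. The divergence per record is $O(\tau^2/N)$. By Pinsker's inequality the total variation over $N$ records is $O(\tau)$, which is below $t/2$ for small $\tau$.

*Proof of the lower bounds in Theorems 1–3.*

**A marker in place of the cause.** Form $\mathcal G^Z$ from $\mathcal G^*$ by turning $Z$ into a hidden node $H$, and adding the observed $Z$ as a childless child of $H$. This structure violates $Z\Rightarrow\mathbf Y$. Apart from the new table, its parameter prior is that of $\mathcal G^*$.

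If $Z$ is made a marker, require $\eta\le\tau/\sqrt N$. This has probability $\tau/\sqrt N$, so Lemma 8 completes Theorem 1. The same argument applies to data on a subset. If $Z$ is made a free node, require its $r(r-1)$ off-diagonal entries to be at most $\tau/\sqrt N$. This has probability at least $c(\tau/\sqrt N)^{r(r-1)}$, which completes Theorems 2(a) and 2(b).

**One cancellation.** For Theorem 2(c), take the structure $Y\to Z\to X_1\to X_2$, $Z\to X_2$. It violates $Z\Rightarrow Y$, and is Markov equivalent to $\mathcal G^*$ with the edge $X_1\to X_2$ added. On positive distributions the two parametrizations are related by a diffeomorphism.

We may therefore use as coordinates the tables of $\mathcal G^*$ and the difference $u=p(X_2{=}1|X_1{=}1)-p(X_2{=}1|X_1{=}0)$. In these coordinates the prior density is bounded below on compact interior sets. Restricting to $|u|\le\tau/\sqrt N$ gives $a_N=N^{-1/2}$.

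**A weak path.** For Theorem 3, form $\mathcal G^{(k)}$ by adding a chain $X\to U_1\to\dots\to U_k\to Y$ of binary hidden nodes. This is a valid structure that violates $L$. The table of $Y$ now has two halves $\theta^0,\theta^1$, one for each value of $U_k$. Summing out the chain gives $Y$ the table $(1-\lambda_x)\theta^0+\lambda_x\theta^1$, where $\lambda_x=p(U_k{=}1|X{=}x)$.

Given the tables of the chain, $\bar\theta=(1-\lambda_0)\theta^0+\lambda_0\theta^1$ has a density that is bounded below on compact interior sets, uniformly in $\lambda_0$. To see this, let the half with the smaller weight range over a fixed small ball around $\bar\theta$, and solve for the other half. So $\bar\theta$ can serve as the table of $Y$ in $\mathcal G^*$, at constant cost.

The perturbation is at most
$$\max_x|\lambda_x-\lambda_0|\le\prod_{i=2}^k\big|\theta_{U_i}(1|1)-\theta_{U_i}(1|0)\big|.$$
For $k=2$ this is below $\tau/\sqrt N$ with probability at least $c\tau/\sqrt N$, which completes part (a).

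The factors are independent, with a common mean below 1. For $k\ge C\log N$ the product therefore has mean at most $1/N$. It is then below $\tau/\sqrt N$ with probability at least $1/2$, for large $N$. Mixing over these $k$, Lemma 8 gives
$$e_N(L)\gtrsim\sum_{k\ge C\log N}\pi(\mathcal G^{(k)}).$$
We can choose $\pi$ so that this tail is at least $b_N$ for all large $N$. This proves part (b). □

## 5 Consequences for Bayesian Scores

**Small subsets suffice.** BCCD looks for the best small subset of variables that supports a statement, and does not combine the evidence from different subsets. Theorem 1 supports this choice under full priors. Once one subset identifies a causal relation, all other variables together change its posterior error by a factor of only $N^{o(1)}$.

There is also a limit that holds for every data set. Let $Z$ be a free observed node of any structure $\mathcal G$, and form $\mathcal G^Z$ with $Z$ a marker. Each record keeps at least a fraction $1-\eta$ of its probability, so
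$$Q_{\mathcal G^Z}(\mathbf D)\ge Q_{\mathcal G}(\mathbf D)\int_0^1(1-\eta)^Nd\eta=\frac{Q_{\mathcal G}(\mathbf D)}{N+1}.$$
The Bayes factor against "$Z$ only tracks the cause" thus never exceeds $N+1$, however many variables are measured.

**Scoring MAGs does not recover the ideal posterior.** Consider a Bayesian average over all DAGs, or all MAGs, on $\mathbf V$, with positive structure weights and continuous positive parameter priors. Let $\hat e_N(L)$ be the posterior weight of the graphs whose equivalence class does not entail $L$.

**Corollary 1.** For each $k\ge0$ and $B\ge\max(8,2^{k+2})$, there are a binary structure on $k+3$ variables and an identifiable statement $L$ with
$$\hat e_N(L)\asymp N^{-2^k}.$$
The ideal posterior error of $L$ is $N^{-1/2+o(1)}$ for every full prior, and of order $N^{-1}$ for every marker-free prior.

*Proof.* Take $X\to Z\to Y$, and add $k$ pairwise adjacent nodes that are parents of all three. The only independence is that of $X$ and $Y$ given all other nodes. Rule 1 gives $L=(Z\Rightarrow\{X,Y\})$, so Theorems 1 and 2(b) apply.

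Almost surely, a DAG or MAG whose model contains the true distribution is either equivalent to $\mathcal G^*$ or complete. All other graphs impose a false independence and have exponentially small weight. A complete graph does not entail $L$, and has $2^{k+1}$ more parameters than $\mathcal G^*$. Both models are regular, so the Laplace approximation gives a factor of order $N^{-1/2}$ per additional parameter (Haughton, 1988). □

For $k=0$ the score has the same order as the marker-free ideal. With four variables it already reports $N^{-2}$. The reason is that these scores count every constraint as a separate coincidence, whereas one accurate proxy produces all of them together.

## 6 Extensions and Future Work

For bounded tables and full priors, every identifiable causal relation has the same posterior error exponent. Differences in reliability between such relations lie in the factor $N^{o(1)}$. Our proofs give little information about that factor, which may be large at practical sample sizes.

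Three questions remain open. First, without markers we have determined the exponent only in the cases of Theorems 2(b) and 2(c). We do not know whether values strictly between $1/2$ and $1$ occur for binary data. Second, the upper bounds use the bound on table size and, for an unrestricted number of hidden variables, the equal means of rows within a table. It is not clear how far these conditions can be relaxed. Third, we have not treated selection bias or feedback.

On the practical side, the lower bounds identify an alternative that scores over observed variables omit. The structure $\mathcal G^Z$ has a single extra parameter, and adding it to the local model average is a natural first step towards calibrated causal probabilities.
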